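# A relaxed projection method for bilevel variational inequalities with no upper bound on the step size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-step relaxed projection method is studied for bilevel variational inequalities in a real Hilbert space. Both operators are Lipschitz continuous, the upper one is strongly monotone, and the lower one is monotone. The step sizes may form any nondecreasing sequence in $(0,\infty]$, provided that the feasible set is bounded whenever the steps are not. An infinite step replaces the projection by a single linear minimization. For slowly vanishing regularization parameters $\alpha_k$ and relaxation parameters $\gamma_k$, the iterates converge strongly if $\alpha_k\ln^p(1/\gamma_k)\to\infty$. Here $p=1$ in general, and $p=2$ for an inverse strongly monotone lower operator. In infinite dimension, and for regularly behaved parameters, each condition is also necessary for convergence on its whole class of problems and steps. The same estimates give the exact worst-case order of the gap in generalized fictitious play.

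**MSC:** 65K15; 47J20; 90C33

**Keywords:** bilevel variational inequalities; projection method; linear minimization; strong convergence; fictitious play

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subseteq\mathcal H$ is nonempty, closed and convex. Given $F,G:C\to\mathcal H$, put

$$\operatorname{Sol}(G,C)=\{y^*\in C:\langle G(y^*),y-y^*\rangle\ge0\ \ \forall y\in C\}.$$

The *bilevel variational inequality* (BVI) is the problem

$$\text{find }x^*\in\operatorname{Sol}(G,C)\text{ with }\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in\operatorname{Sol}(G,C).$$

Gradients of convex functions give bilevel minimization, and $F(x)=x$ gives the minimum-norm solution of the lower problem.

Anh, Long and Anh [1] considered the following instance of Yamada's hybrid steepest descent method [2]:

$$y^k=\mathrm{Pr}_C(x^k-\lambda G(x^k)),\qquad x^{k+1}=y^k-\mu\alpha_kF(y^k).$$

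Their Theorem 3.1 gives strong convergence for suitable $\mu$ and $\alpha_k$ when $F$ is strongly monotone and Lipschitz continuous, $G$ is $\eta$-inverse strongly monotone on $\mathcal H$, a solution exists, and $0<\lambda\le2\eta$. Monotone or pseudomonotone $G$ can be treated by iterative regularization [3, 4] or by extragradient steps [5]. Recent rate estimates appear in [6, 7]. These methods limit the projection step by a constant of $G$, by an adaptive test, or by making it vanish.

As the step tends to infinity, projection turns into linear minimization over $C$, which is often much cheaper. Bilevel methods of this kind are known when both levels are minimization problems [8, 9]. For general monotone operators, one can approximate projections by inner loops of linear minimizations [10]. The direct method is Hammond's *generalized fictitious play* [11]:

$$y^k\in\operatorname*{argmin}_{y\in C}\langle G(x^k),y\rangle,\qquad x^{k+1}=x^k+\frac{y^k-x^k}{k+1}.\tag{1.1}$$

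It is difficult to analyze even with one level. Hammond conjectured convergence for strongly monotone operators on polytopes, and partial results are given in [12]. Hough [13] proved asymptotic convergence for monotone $C^1$ operators on compact convex subsets of $\mathbb R^n$. For matrix games, the exponent of the rate can deteriorate with the dimension [14]. Selecting a solution in a Hilbert space calls for an estimate that is both quantitative and independent of the dimension.

We work under the following assumptions.

- **(A1)** On $C$, the operator $F$ is $\beta$-strongly monotone with $\beta>0$, and $G$ is $\eta$-inverse strongly monotone with $\eta\ge0$. The case $\eta=0$ is plain monotonicity.
- **(A2)** $F$ and $G$ are $L$-Lipschitz continuous on $C$, where $L\ge\beta$.
- **(A3)** $\operatorname{Sol}(G,C)\ne\emptyset$.

Every problem covered by [1, Theorem 3.1] satisfies them. We set

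$$p=2\ \text{ if }\eta>0,\qquad p=1\ \text{ if }\eta=0.$$

Our aim is to remove the upper bound on the step. We move $\alpha_kF$ inside the projection and add a relaxation parameter $\gamma_k$. One evaluation of each operator per iteration still suffices, and $\beta,\eta,L$ need not be known. For bounded $C$ and slowly vanishing $\alpha_k$, we prove strong convergence with every nondecreasing sequence of steps in $(0,\infty]$, provided that

$$\lim_{k\to\infty}\alpha_k\ln^p(1/\gamma_k)=\infty.\tag{1.2}$$

We also show that (1.2) is necessary in infinite dimension when $\alpha_k$ is nonincreasing and $1/\gamma_{k+1}\le1/\gamma_k+1$. Bounded steps require neither (1.2) nor boundedness of $C$.

The result for bounded steps combines the known techniques of [3] and [15]. To our knowledge, the new results are the convergence for unbounded and infinite steps, the two exact thresholds, and the exact orders for (1.1). Using a gap function as a Lyapunov function follows Fukushima [15] and the theory of best response dynamics [16]. Our counterexample was suggested by the logarithmic growth of triangular truncation [17].

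Section 2 contains the auxiliary results and the algorithm. Section 3 proves convergence and sharpness.

## 2 Preliminaries

**Definition 2.1** An operator $A:C\to\mathcal H$ is *$\beta$-strongly monotone*, respectively *$\eta$-inverse strongly monotone*, if for all $x,y\in C$ the number $\langle A(x)-A(y),x-y\rangle$ is at least $\beta\|x-y\|^2$, respectively $\eta\|A(x)-A(y)\|^2$. The metric projection onto $C$ is written $\mathrm{Pr}_C$. For $x\in C$, $a\in\mathcal H$ and $\theta\ge0$, the *regularized gap* is

$$V(x,a,\theta)=\sup_{y\in C}\Big\{\langle a,x-y\rangle-\frac\theta2\|x-y\|^2\Big\}\ge0.$$

When $\operatorname{diam}C\le D$ with $0<D<\infty$, we also put, for $v\ge0$,

$$\Phi(v,\theta)=\inf_{0<s\le1}\Big\{\frac vs+\frac{s\theta D^2}2\Big\}=\begin{cases}D\sqrt{2\theta v},&v\le\theta D^2/2,\\ v+\theta D^2/2,&v\ge\theta D^2/2.\end{cases}$$

**Property 2.2** Write $V(\theta)=V(x,a,\theta)$.

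(a) For $z\in C$ and $0<s\le1$, we have $\langle a,x-z\rangle\le V(\theta)/s+s\theta\|x-z\|^2/2$. Consequently $\theta V(\theta)$ is nondecreasing in $\theta>0$.

(b) If $\operatorname{diam}C\le D$, then $\Phi(V(\theta),\theta)$ is nondecreasing in $\theta\ge0$, and

$$V(0)\le\Phi(V(\theta),\theta)\le V(0)+\theta D^2/2.$$

Moreover, $\Phi(v,\theta)\le v+D\sqrt{2\theta v}$, and $\Phi(qv,\theta)\le\sqrt q\,\Phi(v,\theta)$ for $0\le q\le1$.

(c) Let $\theta>0$, $d=\mathrm{Pr}_C(x-a/\theta)-x$ and $P=-\langle a,d\rangle-\theta\|d\|^2$. Then $P\ge0$ and $V(\theta)=P+\theta\|d\|^2/2$. For $\gamma\in[0,1]$ and $\Delta\in\mathcal H$,

$$V(x+\gamma d,a+\Delta,\theta)\le V(\theta)-\gamma P-\langle\Delta,d\rangle+\frac{\|\Delta\|^2}{2\theta}.$$

*Proof* (a) Test the supremum at $x+s(z-x)$. For $0<\theta'\le\theta$, the choice $s=\theta'/\theta$ gives $\theta'V(\theta')\le\theta V(\theta)$.

(b) Let $0\le\theta'\le\theta$ and $0<s\le1$. If $s\theta\ge\theta'$, then (a) gives

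$$V(\theta')+\theta'D^2/2\le V(\theta)/s+s\theta D^2/2.$$

Otherwise put $s'=s\theta/\theta'<1$. By (a), the same right side bounds $V(\theta')/s'+s'\theta'D^2/2$. This proves monotonicity. The other assertions follow from $V(\theta)\le V(0)$ and the formula for $\Phi$, which shows that $\Phi(v,\theta)/\sqrt v$ is nondecreasing in $v$.

(c) The projection inequality gives $P\ge0$, and the supremum is attained at $x+d$. Write

$$V(x,a,\theta)=\langle a,x\rangle-\frac\theta2\|x\|^2+\psi(\theta x-a),\qquad\psi(u)=\max_{y\in C}\Big\{\langle u,y\rangle-\frac\theta2\|y\|^2\Big\}.$$

The gradient $\nabla\psi(u)=\mathrm{Pr}_C(u/\theta)$ is $1/\theta$-Lipschitz continuous. Hence the increment of $\psi$ is at most

$$\langle x+d,\theta\gamma d-\Delta\rangle+\|\theta\gamma d-\Delta\|^2/(2\theta).$$

Expanding gives the claim. □

We use the following standard facts [18]. For a monotone Lipschitz continuous $A$, the set $\operatorname{Sol}(A,C)$ is closed and convex. It consists of the points $x\in C$ with $\langle A(z),z-x\rangle\ge0$ for all $z\in C$ (Minty's lemma), and it is a singleton if $A$ is strongly monotone. Under (A1)-(A3), problem (BVI) therefore has a unique solution $x^*$.

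**Lemma 2.3** (cf. [19]) *Assume (A1)-(A3), let $0<\alpha_k\to0$, and let $\operatorname{Sol}(G+\alpha_kF,C)=\{\xi^k\}$. Then $\xi^k\to x^*$.*

*Proof* Since $\langle G(\xi^k),\xi^k-x^*\rangle\ge0$, we have $\langle F(\xi^k),\xi^k-x^*\rangle\le0$. Thus

$$\beta\|\xi^k-x^*\|^2\le\langle F(x^*),x^*-\xi^k\rangle,$$

and $(\xi^k)$ is bounded. For every $z\in C$ we have $\langle G(z)+\alpha_kF(z),z-\xi^k\rangle\ge0$, so all weak cluster points lie in $\operatorname{Sol}(G,C)$. The right side of the display therefore has nonpositive upper limit. □

**Lemma 2.4** (see [20]) *Let $u_k\ge0$, $q_k\in(0,1)$ and $\sum q_k=\infty$. If $u_{k+1}\le(1-q_k)u_k+o(q_k)$, then $u_k\to0$.*

Property 2.2(c) gives no information as $\theta\to0$. The next lemma takes its place. It applies monotonicity on many time scales at once, and Parseval's identity shows that the error cannot be large on all of them.

**Lemma 2.5** *Let $\operatorname{diam}C\le D$, $0<T\le2$, $0<\delta\le e^{-2}$ and $\eta',\omega\ge0$. Let $y:[0,T]\to C$ be piecewise constant, let $x:[0,T]\to C$ be an absolutely continuous solution of $\dot x=y-x$, and let $a:[0,T]\to\mathcal H$ be $M$-Lipschitz continuous. Suppose that, for all $t,r\in[0,T]$ and $z\in C$,*

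$$\langle a(t)-a(r),x(t)-x(r)\rangle\ge\eta'\|a(t)-a(r)\|^2-\omega(t-r)^2,\tag{2.1}$$

$$\langle a(t),y(t)-z\rangle\le MD\delta.\tag{2.2}$$

*Then $g(t)=V(x(t),a(t),0)$ satisfies*

$$g(T)\le e^{-T}g(0)+2\omega+\frac{KMD}{\ln(1/\delta)},$$

*where $K$ is an absolute constant. If $\eta'>0$, the last term can be replaced by $K(\eta'M^2+D^2/\eta')/\ln^2(1/\delta)$.*

*Proof* Put $\ell=\frac12\ln(1/\delta)\ge1$, so that $\ell^2\sqrt\delta\le1$. Define

$$W(t)=e^{t-T}g(t),\qquad R=W(T)-W(0),\qquad E(t,r)=\max_{z\in C}\langle a(t),y(r)-z\rangle.$$

By (2.2),

$$0\le E(t,r)\le MD(\delta+|t-r|).\tag{2.3}$$

We have $|g(t)-g(r)-\langle a(r),x(t)-x(r)\rangle|\le MD|t-r|$ and $\langle a(t),\dot x(t)\rangle=E(t,t)-g(t)$. Hence $|\dot g+g|\le2MD$ almost everywhere, and $W$ is $2MD$-Lipschitz continuous. If $T\le\sqrt\delta$, then $R\le2MD/\ell^2$, which implies both claims. From now on let $T>\sqrt\delta$.

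*One scale.* Fix $h\in[\delta,\sqrt\delta]$. For $t\in[h,T]$, the average

$$\bar y=\frac1{1-e^{-h}}\int_0^he^{-r}y(t-r)\,dr$$

lies in $C$. The differential equation gives

$$x(t)-\bar y=e^{-h}\big(x(t-h)-\bar y\big)=-\frac{x(t)-x(t-h)}{e^h-1}.$$

Write $\Delta_ha(t)=a(t)-a(t-h)$. By (2.1) and $1-e^{-h}\ge h/2$,

$$\begin{aligned}g(t)&=\langle a(t),x(t)-\bar y\rangle+\frac1{1-e^{-h}}\int_0^he^{-r}E(t,t-r)\,dr\\&\le e^{-h}g(t-h)+\frac{\omega h^2-\eta'\|\Delta_ha(t)\|^2}{e^h-1}+\frac2h\int_0^hE(t,t-r)\,dr.\end{aligned}$$

Multiply by $e^{t-T}\in[e^{-2},1]$, use $h\le e^h-1\le2h$, and integrate over $[h,T]$. The integral of $W(t)-W(t-h)$ is at least $hR-2MDh^2$. With $\chi(r)=\int_r^TE(t,t-r)\,dt$, we obtain

$$R\le2\omega+2MDh-\frac{\eta'}{15h^2}\int_h^T\|\Delta_ha\|^2dt+\frac2{h^2}\int_0^h\chi(r)\,dr.\tag{2.4}$$

*Fourier expansion.* Extend $a$ and $y$ to even $2T$-periodic functions, and extend $E$ by its defining formula. Let $a_n,y_n$ be their coefficients, in the complexification of $\mathcal H$, with respect to the orthonormal system $(2T)^{-1/2}e^{i\sigma_nt}$, where $\sigma_n=\pi n/T$. Put $b_n=|\sigma_n|\|a_n\|$. All sums below are over $n\ne0$. Parseval's identity gives

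$$\sum b_n^2\le4M^2,\qquad\sum\|y_n\|^2\le4D^2.$$

Consider the identity

$$\langle\Delta_ra(t),y(t-r)-y(t)\rangle=E(t,t-r)+E(t-r,t)-E(t,t)-E(t-r,t-r).$$

Integrating over a period, and using $E\ge0$ and (2.2), we get

$$\chi(r)\le8MD\delta+\sum4\sin^2(\sigma_nr/2)\,\|a_n\|\|y_n\|.\tag{2.5}$$

By symmetry, $\int_{-T}^T\|\Delta_ha\|^2dt\le2\int_h^T\|\Delta_ha\|^2dt+2M^2h^3$. Since $4\sin^2(u/2)\ge u^2/2$ for $|u|\le1$,

$$\frac1{h^2}\int_h^T\|\Delta_ha\|^2dt\ge\frac14\sum_{|\sigma_n|h\le1}b_n^2-M^2h.\tag{2.6}$$

*Averaging over scales.* Define

$$\rho(h)=\min\{\ell,\ln^+(h/\delta)\},\qquad\rho_n=\rho(1/|\sigma_n|),\qquad Q=\Big(\sum\rho_n^2b_n^2\Big)^{1/2}.$$

We integrate (2.4) over $[\delta,\sqrt\delta]$ against $\rho(h)\,dh/h$. This measure has total mass $\ell^2/2$, and it gives mass $\rho_n^2/2$ to $\{h:|\sigma_n|h\le1\}$. By Fubini's theorem, the last term of (2.4) contributes at most

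$$J=\int_0^{\sqrt\delta}\chi(r)\frac{1+\rho(r)}{\max\{r,\delta\}^2}\,dr.$$

By (2.3), the part $r\le\delta$ is at most $4MD$. For $r\ge\delta$ we use (2.5), whose first term contributes at most $16MD$. For its second term, the inequality $\rho(r)\le\rho_n+\ln^+(|\sigma_n|r)$ gives

$$\int_0^\infty4\sin^2(\sigma_nr/2)\frac{1+\rho(r)}{r^2}\,dr\le|\sigma_n|(\pi\rho_n+\pi+4).$$

The Cauchy-Schwarz inequality now yields $J\le52MD+2\pi DQ$. Together with (2.6) and $\ell^2\sqrt\delta\le1$, this proves

$$\frac{\ell^2}2(R-2\omega)\le53MD+\eta'M^2+2\pi DQ-\frac{\eta'Q^2}{120}.$$

For the first claim, take $\eta'=0$, which preserves (2.1), and use $Q\le2M\ell$. For the second, the last two terms sum to at most $120\pi^2D^2/\eta'$, and $2MD\le\eta'M^2+D^2/\eta'$. □

The following construction will show that both orders in Lemma 2.5 are attained.

**Lemma 2.6** *Let $0<\nu\le1/4$ and $\kappa=e^{-9}/2$. There are a separable real Hilbert space, a skew-adjoint operator $B$ on it with $\|B\|\le1$, and vectors $z^0,z^1,\ldots$ in its unit ball with $\|z^m\|\to0$, such that:*

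*(a) $\langle Bz^l,z^m\rangle=-\nu\langle z^l,z^m\rangle$ for $l<m$, and $\langle z^l,z^m\rangle\ge\kappa$ for $l,m\le e^{1/\nu}$.*

*(b) Let $0<w_0\le w_1\le\cdots$, $0\le\alpha<\nu$, $k\ge1$ and $X=\sum_{l<k}w_lz^l$. Then the numbers $f_m=\langle BX+\alpha X,z^m\rangle$ satisfy $f_k<0$ and $f_k<f_m$ for all $m\ne k$.*

*Proof* Let $H(t)=(1-e^{it})^{\nu-1}$ on $(0,2\pi)$, with the principal branch. This function is integrable. By the binomial series and dominated convergence, its Fourier coefficients are

$$c_n=\prod_{j=1}^n(1-\nu/j)\quad(n\ge0),\qquad c_n=0\quad(n<0).$$

For $n\ge0$ they decrease strictly from $1$ to $0$. For $1\le n\le e^{1/\nu}$ we have $c_n\ge e^{-2\nu(1+\ln n)}\ge e^{-3}$. Since $|\arg H|\le(1-\nu)\pi/2$, we also have $\operatorname{Re}H>0$ and $\nu|\operatorname{Im}H|\le\operatorname{Re}H$.

Take the weighted $L^2$ space of complex functions with the real inner product

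$$\langle u,v\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}(u\bar v)\operatorname{Re}H\,dt.$$

Let $B$ be multiplication by $i\nu\operatorname{Im}H/\operatorname{Re}H$, and let $z^m=c_me^{-imt}$. Then

$$\langle z^l,z^m\rangle=\tfrac12c_lc_m(c_{l-m}+c_{m-l}),\qquad\langle Bz^l,z^m\rangle=\tfrac\nu2c_lc_m(c_{l-m}-c_{m-l}).$$

This proves (a) and the assertions about norms.

For $m\ge k$,

$$f_m=-\frac{\nu-\alpha}2\,c_m\sum_{l<k}w_lc_lc_{m-l},$$

which is negative and strictly increasing in $m$. Put $U_m=\sum_{l<m}w_lc_lc_{m-l}$. For $m\le k$, the terms of $f_m$ with $l\ge m$ are nonnegative. Hence $f_m\ge-\frac{\nu-\alpha}2c_mU_m$, with equality at $m=k$. It remains to show that $c_mU_m$ increases strictly.

Split $m+1=l+(m+1-l)$ and use $nc_n=(n-\nu)c_{n-1}$. This gives

$$\begin{aligned}(m+1)U_{m+1}&=\sum_{l=0}^{m-1}w_{l+1}(l+1-\nu)c_lc_{m-l}+\sum_{l=0}^mw_l(m+1-l-\nu)c_lc_{m-l}\\&>(m+2-2\nu)U_m.\end{aligned}$$

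As $\nu\le1/4$, it follows that

$$c_{m+1}U_{m+1}>\Big(1-\frac\nu{m+1}\Big)\Big(1+\frac{1-2\nu}{m+1}\Big)c_mU_m\ge c_mU_m.\qquad\square$$

We can now state the method. Each iteration takes a projected step of arbitrary length and then moves part of the way toward the resulting point.

**Algorithm 2.7** (Relaxed projection algorithm for (BVI))

*Step 0.* Take $x^1\in C$, set $k=1$, and choose $\alpha_k\in(0,1]$, $\gamma_k\in(0,1)$ and $0<\lambda_1\le\lambda_2\le\cdots\le\infty$ with

$$\alpha_k\to0,\qquad\frac{\gamma_k}{\alpha_k}\to0,\qquad\frac1{\gamma_k}\Big|\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\Big|\to0.\tag{2.7}$$

*Step 1.* Put $a^k=G(x^k)+\alpha_kF(x^k)$ and compute

$$\begin{cases}y^k=\mathrm{Pr}_C(x^k-\lambda_ka^k)&\text{if }\lambda_k<\infty,\\ y^k\in\operatorname{argmin}_{y\in C}\langle a^k,y\rangle&\text{if }\lambda_k=\infty,\end{cases}\qquad x^{k+1}=(1-\gamma_k)x^k+\gamma_ky^k.$$

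Increase $k$ by one and repeat Step 1.

Infinite steps are used only for bounded $C$, and any minimizer may then be chosen. The parameters

$$\gamma_k=(k+1)^{-1/2},\qquad\alpha_k=\ln^{-q}(k+2)\tag{2.8}$$

satisfy (2.7) for every $q>0$. They satisfy (1.2) exactly when $q<p$.

## 3 Convergence results

**Theorem 3.1** *Assume (A1)-(A3), and let $(x^k)$ and $(y^k)$ be generated by Algorithm 2.7.*

*(a) If $\sup_k\lambda_k<\infty$, then $(x^k)$ and $(y^k)$ converge strongly to the solution $x^*$ of (BVI).*

*(b) If $C$ is bounded and (1.2) holds, then $(x^k)$ converges strongly to $x^*$ for every nondecreasing sequence $(\lambda_k)$ in $(0,\infty]$.*

*Proof* Put $\theta_k=1/\lambda_k$, $A_k=G+\alpha_kF$ and $V_k=V(x^k,a^k,\theta_k)$. The supremum defining $V_k$ is attained at $y^k$. By (2.7),

$$\alpha_k/\alpha_{k+1}=1+o(\alpha_k\gamma_k),\qquad|\alpha_{k+1}-\alpha_k|=o(\alpha_k^2\gamma_k).\tag{3.1}$$

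Since $\alpha_k\to0$, the first relation forces $\sum\alpha_k\gamma_k=\infty$. With $\xi^k$ as in Lemma 2.3, strong monotonicity gives

$$\alpha_k\beta\|x^k-\xi^k\|^2\le\langle a^k,x^k-\xi^k\rangle.\tag{3.2}$$

Call an index $k$ *short* if $16L^2\gamma_k\lambda_k\le\beta\alpha_k$, and *long* otherwise.

Let $k$ be short and so large that $\alpha_{k+1}\ge3\alpha_k/4$. Apply Property 2.2(c) with $d=y^k-x^k$ and

$$\Delta=a^{k+1}-a^k=A_{k+1}(x^{k+1})-A_{k+1}(x^k)+(\alpha_{k+1}-\alpha_k)F(x^k).$$

Set $\zeta_k=|\alpha_{k+1}-\alpha_k|\|F(x^k)\|$. Shortness implies $\lambda_k\le1/(\alpha_k\beta\gamma_k)$, so Young's inequality yields

$$\begin{aligned}-\langle\Delta,d\rangle+\frac{\lambda_k}2\|\Delta\|^2&\le-\frac34\alpha_k\beta\gamma_k\|d\|^2+\zeta_k\|d\|+\lambda_k\big(4L^2\gamma_k^2\|d\|^2+\zeta_k^2\big)\\&\le-\frac14\alpha_k\beta\gamma_k\|d\|^2+\frac{2\zeta_k^2}{\alpha_k\beta\gamma_k}.\end{aligned}$$

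With $c=\min\{1,\beta\lambda_1/2\}$, we conclude from (3.1) that all large short indices satisfy

$$V(x^{k+1},a^{k+1},\theta_k)\le(1-c\alpha_k\gamma_k)V_k+o(\alpha_k^3\gamma_k)\|F(x^k)\|^2.\tag{3.3}$$

*Proof of (a).* All large indices are short and satisfy $\alpha_k\beta\le\theta_k$. Put $u_k=\theta_kV_k/\alpha_k^2$. By (3.2) and Property 2.2(a) with $s=\alpha_k\beta/\theta_k$,

$$\|x^k-\xi^k\|^2\le2u_k/\beta^2.$$

In particular, $\|F(x^k)\|^2=O(1+u_k)$. Property 2.2(a) also gives $\theta_{k+1}V_{k+1}\le\theta_kV(x^{k+1},a^{k+1},\theta_k)$. Hence (3.1) and (3.3) imply, for large $k$,

$$u_{k+1}\le\Big(1-\frac c2\alpha_k\gamma_k\Big)u_k+o(\alpha_k\gamma_k).$$

Lemmas 2.4 and 2.3 give $u_k\to0$ and $x^k\to x^*$. Finally, $\|y^k-x^k\|^2\le2\lambda_kV_k\to0$.

*Proof of (b).* Choose $D>0$ with $\operatorname{diam}C\le D$. This time put

$$\Phi_k=\Phi(V_k,\theta_k),\qquad u_k=\Phi_k/\alpha_k.$$

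By (3.2) and Property 2.2(b), $\beta\|x^k-\xi^k\|^2\le u_k$. It suffices to prove $u_k\to0$. Fix $\varepsilon>0$.

*Short indices.* Choose $\varepsilon'>0$ with $\varepsilon'+D\sqrt{2\theta_1\varepsilon'}\le\varepsilon$. Then $\Phi(\varepsilon'\alpha_k^2,\theta_k)\le\varepsilon\alpha_k$. Since $F$ is bounded on $C$, inequality (3.3) gives, for large short $k$,

$$V(x^{k+1},a^{k+1},\theta_k)\le\Big(1-\frac c2\alpha_k\gamma_k\Big)\max\{V_k,\varepsilon'\alpha_k^2\}.$$

As $\theta_{k+1}\le\theta_k$, Property 2.2(b) yields $\Phi_{k+1}\le(1-\frac c4\alpha_k\gamma_k)\max\{\Phi_k,\varepsilon\alpha_k\}$. By (3.1), all large short $k$ therefore satisfy

$$u_{k+1}\le\Big(1-\frac c8\alpha_k\gamma_k\Big)\max\{u_k,\varepsilon\}.\tag{3.4}$$

*Long indices.* Along the long indices, (1.2) implies

$$\theta_k<\frac{16L^2\gamma_k}{\beta\alpha_k}=o(\sqrt{\gamma_k}),\qquad\sqrt{\gamma_k}=o(\alpha_k).\tag{3.5}$$

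Let $k$ be large and long. Define

$$t_k=0,\qquad t_{j+1}-t_j=-\ln(1-\gamma_j)\in[\gamma_j,2\gamma_j]\quad(j\ge k).$$

Let $n=n(k)$ be the first index with $t_n\ge1$. Then $t_n\le2$. Put $x(0)=x^k$ and $y(0)=y^k$, and on $(t_j,t_{j+1}]$ put

$$y(t)=y^j,\qquad x(t)=y^j+e^{-(t-t_j)}(x^j-y^j).\tag{3.6}$$

Thus $x(t_j)=x^j$ and $\dot x=y-x$. Let $\alpha(t)$ interpolate the values $\alpha(t_j)=\alpha_j$ linearly, and set $a(t)=G(x(t))+\alpha(t)F(x(t))$.

By (3.1), $\alpha_j/\alpha_k\to1$ uniformly for $k\le j\le n$, and

$$\zeta:=\sup_C\|F\|\cdot\operatorname*{ess\,sup}_{[0,t_n]}|\dot\alpha|=o(\alpha_k).$$

We check the hypotheses of Lemma 2.5. The difference $a(t)-a(r)$ is the increment of $G+\alpha(t)F$ from $x(r)$ to $x(t)$, plus a vector of norm at most $\zeta|t-r|$. So $a$ is Lipschitz continuous with $M=3LD$ for large $k$.

Since $F$ is $\beta/L^2$-inverse strongly monotone, $G+\alpha(t)F$ is $\eta_0$-inverse strongly monotone with $\eta_0=\frac12\min\{\eta,\beta/L^2\}$. Hence (2.1) holds with

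$$\eta'=\eta_0/2,\qquad\omega=\eta_0\zeta^2+D\zeta=o(\alpha_k).$$

The maximizing property of $y^j$ gives $\langle a^j,y^j-z\rangle\le\theta_jD^2/2$ for $z\in C$. On $[t_j,t_{j+1}]$ we therefore have

$$\langle a(t),y^j-z\rangle\le\theta_kD^2/2+2MD\gamma_j.$$

By (3.5), condition (2.2) holds for large $k$ with $\delta=\max_{k\le j<n}\sqrt{\gamma_j}$. Moreover, (1.2) and $\alpha_j/\alpha_k\to1$ give $\ln^{-p}(1/\delta)=o(\alpha_k)$.

Apply Lemma 2.5 with $T=t_j$, and use Property 2.2(b) and (3.5). Uniformly for $k<j\le n$,

$$\Phi_j\le g(t_j)+\theta_kD^2/2\le e^{-t_j}\Phi_k+o(\alpha_k).$$

Since $e^{-1}<1/2$, all large long $k$ satisfy

$$u_{n(k)}\le\tfrac12\max\{u_k,\varepsilon\},\qquad u_j\le2\max\{u_k,\varepsilon\}\quad(k\le j\le n(k)).\tag{3.7}$$

*Conclusion.* Start from a sufficiently large $k_0$. Put $k_{i+1}=k_i+1$ if $k_i$ is short, and $k_{i+1}=n(k_i)$ if it is long. By (3.4) and (3.7),

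$$u_{k_{i+1}}\le q_i\max\{u_{k_i},\varepsilon\},$$

where $q_i$ equals $1-c\alpha_{k_i}\gamma_{k_i}/8$ or $1/2$, respectively. We have $\prod q_i=0$. Indeed, either infinitely many factors equal $1/2$, or the indices $k_i$ are eventually consecutive and $\sum\alpha_k\gamma_k=\infty$ applies. By induction,

$$u_{k_i}\le\max\Big\{u_{k_0}\prod_{l<i}q_l,\ \varepsilon\Big\}.$$

With (3.7), this gives $\limsup_ku_k\le2\varepsilon$. As $\varepsilon$ was arbitrary, $u_k\to0$. □

Boundedness of $C$ cannot be omitted from (b). For $C=\mathbb R$, $G=0$ and $F(x)=x$, the iteration is $x^{k+1}=(1-\alpha_k\gamma_k\lambda_k)x^k$, which diverges for $x^1\ne0$ and rapidly growing $\lambda_k$. We next show that (1.2) is sharp.

**Theorem 3.2** *Let $\dim\mathcal H=\infty$ and $p\in\{1,2\}$. Let $\alpha_k\ge0$ be nonincreasing, and let $\gamma_k\in(0,1)$ satisfy $\gamma_k\to0$ and $1/\gamma_{k+1}\le1/\gamma_k+1$. Suppose that (1.2) fails. Then there exist:*

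- *a bounded closed convex set $C\ni0$ and a point $x^1\in C$;*
- *a bounded linear monotone operator $G$ on $\mathcal H$, which is inverse strongly monotone with a positive constant if $p=2$;*
- *a nondecreasing sequence $(\Lambda_k)$ of finite positive numbers;*

*with the following property. For $F(x)=x$ and any $\lambda_k\in[\Lambda_k,\infty]$, Step 1 of Algorithm 2.7 determines $(x^k)$ uniquely, and this sequence does not converge strongly to the solution $x^*=0$.*

*Proof* Since (1.2) fails, there is $b>32\alpha_1$ such that $\alpha_k\ln^p\lceil1/\gamma_k\rceil<b/2$ for infinitely many $k$. Among these we shall select $k_1<k_2<\cdots$ with $N_j=\lceil1/\gamma_{k_j}\rceil\ge e^4$. Put $\nu_j=1/\ln N_j$ for $j\ge1$, and put $k_0=0$ and $\nu_0=1/4$. Then

$$\alpha_k<b\nu_j^p/2\qquad(k>k_j,\ j\ge0).\tag{3.8}$$

Let $\mathcal H_j$, $B_j$ and $(z_j^m)_m$ be given by Lemma 2.6 for $\nu_j$. Identify $\bigoplus_j\mathcal H_j$ with a closed subspace of $\mathcal H$. Let $G$ vanish on its orthogonal complement and act on $\mathcal H_j$ as

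$$G_j=b\nu_j^{p-1}\Big(B_j+\frac{\nu_j}2I\Big).$$

Then $G$ is monotone and $\|G\|\le2b$. If $p=2$, then $\|G_jx\|^2\le4b^2\nu_j^2\|x\|^2=8b\langle G_jx,x\rangle$, so $G$ is $1/(8b)$-inverse strongly monotone.

For $m\ge0$, define

$$s^m=\sum_{j:\,k_j\le m}z_j^{m-k_j}.$$

Select each $k_{j+1}$ so large that $\sum_{i\le j}\|z_i^{m-k_i}\|^2\le1$ for all $m\ge k_{j+1}$. Then $\|s^m\|^2\le2$ for all $m$. Let $C$ be the closed convex hull of $\{0,s^0,s^1,\ldots\}$. Its diameter is at most $3$. Since $G(0)=0$, the solution of (BVI) is $0$.

Define

$$\tau_1=1,\qquad\tau_{k+1}=\frac{\tau_k}{1-\gamma_k},\qquad w_0=\gamma_1,\qquad w_k=\tau_{k+1}-\tau_k\quad(k\ge1).$$

We have $w_1\ge w_0$ and $w_{k+1}/w_k=\gamma_{k+1}/(\gamma_k(1-\gamma_{k+1}))\ge1$ for $k\geq 1$. The points

$$x^k=\tau_k^{-1}\sum_{l<k}w_ls^l$$

satisfy $x^1=\gamma_1s^0\in C$ and $x^{k+1}=(1-\gamma_k)x^k+\gamma_ks^k$. We show that they are the iterates of the algorithm.

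Fix $k\ge1$ and put $a^k=Gx^k+\alpha_kx^k$. Its components with $k_j\ge k$ vanish. In every other component, including $j=0$, inequality (3.8) shows that

$$G_j+\alpha_kI=b\nu_j^{p-1}(B_j+\alpha'I)\quad\text{with }0\le\alpha'<\nu_j.$$

Apply Lemma 2.6(b) in these components, with indices shifted by $k_j$, and add the results. We obtain

$$\langle a^k,s^k\rangle<0,\qquad\langle a^k,s^k\rangle<\langle a^k,s^m\rangle\quad(m\ne k).$$

Also $\langle a^k,s^m\rangle\to0$ as $m\to\infty$, since only finitely many components contribute. Hence there is $\varepsilon_k>0$ such that

$$\langle a^k,z-s^k\rangle\ge\varepsilon_k\|z-s^k\|$$

for every $z\in\{0,s^0,s^1,\ldots\}$. By convexity and continuity, this holds on all of $C$.

Thus $s^k$ is the unique minimizer of $\langle a^k,\cdot\rangle$ on $C$. For $\lambda\ge3/\varepsilon_k$ we also have $\langle x^k-\lambda a^k-s^k,z-s^k\rangle\le0$ on $C$, which means $s^k=\mathrm{Pr}_C(x^k-\lambda a^k)$. We may therefore take $\Lambda_k=\max_{i\le k}3/\varepsilon_i$.

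Finally, let $j\ge1$ and $n_j=k_j+N_j$. Since $\gamma_{k_j+i}\ge1/(N_j+i)$,

$$\frac1{\tau_{n_j}}\sum_{l=k_j}^{n_j-1}w_l=1-\prod_{i=0}^{N_j-1}(1-\gamma_{k_j+i})\ge1-\frac{N_j-1}{2N_j-1}\ge\frac12.\tag{3.9}$$

By Lemma 2.6(a), the $j$th component of $x^{n_j}$ has squared norm at least $\kappa/4$. So $\|x^k\|\not\to0$. □

For parameters that satisfy (2.7) and the regularity conditions of Theorem 3.2, condition (1.2) is therefore necessary and sufficient in infinite dimension for convergence with all bounded sets, all admissible operators and all nondecreasing steps. For the choice (2.8), this means exactly $q<p$. The usual power laws $\gamma_k=(k+1)^{-r}$ and $\alpha_k=(k+1)^{-q}$, with $0<q<r$ and $q+r<1$, work for every bounded nondecreasing sequence of steps but can fail for unbounded ones.

We end with the single-level case $\alpha_k=0$, $\lambda_k=\infty$ and $\gamma_k=1/(k+1)$.

**Corollary 3.3** *Let $\operatorname{diam}C\le D<\infty$, and let $G$ be $L$-Lipschitz continuous and $\eta$-inverse strongly monotone on $C$, with $\eta\ge0$. Every sequence generated by (1.1) satisfies*

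$$\max_{z\in C}\langle G(x^k),x^k-z\rangle=\begin{cases}O(1/\ln k),&\eta=0,\\ O(1/\ln^2k),&\eta>0.\end{cases}$$

*The constants depend only on $L$, $D$, $\eta$ and $\sup_C\|G\|$. In infinite dimension, neither $O$ can be replaced by $o$ on the corresponding class, even for linear $G$. If $G$ is strongly monotone, then $(x^k)$ converges strongly to the point of $\operatorname{Sol}(G,C)$.*

*Proof* Use the interpolation (3.6) with $t_k=\ln k$, and put $a(t)=G(x(t))$. The gap at $x^k$ is $g(\ln k)$, and $g\le D\sup_C\|G\|$.

For $t\ge3$, each interpolation interval meeting $[t,t+1]$ has length at most $2e^{-t}$. Lemma 2.5 therefore applies on $[t,t+1]$ with $M=LD$, $\eta'=\eta$, $\omega=0$ and $\delta=2e^{-t}$. It gives

$$g(t+1)\le e^{-1}g(t)+O(t^{-p}),$$

and iteration yields $g(t)=O(t^{-p})$. If $G$ is strongly monotone, the gap bounds a positive multiple of the squared distance to the solution, as in (3.2).

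For sharpness, take the construction of Theorem 3.2 with $\alpha_k=0$. Then $N_j=k_j+1\le n_j$. Since $\langle Gx,x\rangle\ge0$, the gap at $x^{n_j}$ is at least $-\langle Gx^{n_j},s^{n_j}\rangle$. Every component contributes nonnegatively to this quantity. By Lemma 2.6(a) and (3.9), component $j$ contributes at least

$$\frac{b\kappa}4\nu_j^p\ge\frac{b\kappa}{4\ln^pn_j}.\qquad\square$$
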